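# Model-free Inference for Merged Subgroups in Covariate-adjusted Response-adaptive Randomization Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging the subgroups that look best at the end of a trial promises precision: $k$ subgroups of size $n$ should give an error of order $(nk)^{-1/2}$. However, each borderline subgroup carries a selection bias of order $n^{-1/2}$, and these biases do not average out. Existing ways to recover the promised precision require separated effects, Gaussian estimates, or information withheld from the selection. We prove that none of the three is needed. For any multi-stage adaptive design and any bounded outcome distributions, we construct finite-sample confidence intervals for the merged treatment effect that hold simultaneously over all merging cutoffs. In balanced trials their length is $(nk)^{-1/2}$ up to logarithmic factors, provided that $n$ exceeds a power of the logarithm of the trial size. In contrast, every valid interval computed from subgroup means and known variances has worst-case length at least of order $1/n$, however many subgroups are merged. The construction rests on a new approximation theorem. For every distribution on the line, the distribution function of a sum of $n$ observations is, up to a stretched-exponentially small error, a fixed signed combination of the distribution functions obtained by overwriting some observations with copies of others.

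## 1 Introduction

A trial that searches for responsive patients must report how well the treatment works for the patients it finds. Li, Wang and Wei [1] proposed a covariate-adjusted response-adaptive randomization (CARA) design that merges the subgroups whose estimated effects are close to the largest one. They report a Wald interval for the merged population, and merging halves its length in their case study. Their justification fixes the number of subgroups and assumes that each subgroup is either tied with the best or clearly separated from it (their Assumption 3).

The potential gain is greatest when there are many subgroups, and separation is then least plausible. A subgroup near the cutoff is included when its noise is favorable. If a positive fraction of the $k$ merged subgroups are of this kind, the bias is about $\sqrt k$ times the reported standard error. This paper asks whether the gain from merging is real when the selection uses all the data and the outcomes follow no model.

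We show that it is, up to logarithmic factors. There are two contributions.

1. On the methodological side, we introduce a *duplication correction* (Section 4). We overwrite a block of outcomes with copies of other outcomes and repeat the merging decision. The overwritten patients form a holdout for the repeated decision. We then extrapolate the block size to zero, where the repeated decision is the actual one.

2. On the theoretical side, we prove that the extrapolation is accurate for every outcome distribution, with no smoothness or non-lattice condition (Theorems 1 and 2). This yields finite-sample coverage (Theorem 3) and length $(nk)^{-1/2}$ up to logarithms for every configuration of effects (Theorem 4). There is no first-order cost when borderline subgroups are rare (Theorem 5). We also show that the inputs used by normal theory cannot give this rate, and that $n$ must grow at least like $\log k$ (Theorem 6).

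Our work belongs to the literature on inference after selection. Resampling corrections [2, 3], conditional and hybrid intervals [4], and locally simultaneous intervals [5] address the winner's curse. To our knowledge, none guarantees a length that decreases with the number of merged subgroups in the absence of separation. Masking data or randomizing the selection [6, 7] also restores validity, but changes which subgroups are reported.

The closest work is that of Chen, Lei, Sudijono, Sun and Xie [8]. For Gaussian estimates with known variances, they estimate the expected total effect above a threshold with a sinc kernel. Their rate is minimax optimal and exceeds the parametric rate by a logarithmic factor. They also study non-Gaussian sample means, for which the normal approximation contributes an additional error. Related corrections for Gaussian or nearly Gaussian noise appear in [9, 10], and empirical Bayes methods for adaptive experiments appear in [11]. Theorem 6(i) shows that the additional error is unavoidable for methods with those inputs. We remove it by using patient-level outcomes. The method of [12] also uses replicates to avoid a noise model, but learns from rules that leave one replicate out.

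Several ingredients have precedents. Adding noise and extrapolating it away is simulation extrapolation [13], which [14] carries out with contrasts of replicates. Weights of zero and two occur in the double-or-nothing bootstrap [15]. The dichotomy between anti-concentration and arithmetic structure in Lemma 2 follows ideas of Arak and Zaitsev [16] and Tao and Vu [17]. The new point is that duplication, unlike Gaussian noise, can be extrapolated away under every distribution.

## 2 Formulation of CARA

There are $N$ participants, $m$ subgroups and $T\ge1$ stages. A *cell* $(j,d)$ consists of subgroup $j$ and arm $d\in\{0,1\}$. Outcomes in this cell have an unknown distribution $P_{jd}$ with mean $\mu_{jd}$. The subgroup treatment effect is $\tau_j=\mu_{j1}-\mu_{j0}$. The known subgroup weights $p_j>0$ are scaled so that $\max_jp_j=1$.

Let $\mathcal F_t$ contain all data from earlier stages, together with the subgroup memberships and treatment assignments of Stage $t$. Assignments may depend on earlier stages in any way, and the analyst need not know the allocation rule. Let $n$ be a lower bound on the number of participants in each cell in each stage.

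We write $x_{tj}$ for the difference in means in subgroup $j$ from Stage $t$ alone. We write $\hat\tau_{tj}$ for the difference in means pooled over Stages $1,\dots,t$. The stage index is omitted when $t=T$.

## 3 Inference objective for merged subgroups

For a cutoff $\theta$, define
$$
h_j(\theta)=\mathbb 1(\hat\tau_j\ge\theta),\qquad k(\theta)=\sum_jh_j(\theta),\qquad p(\theta)=\sum_jp_jh_j(\theta).
$$
The merged set is $\{j:h_j(\theta)=1\}$. When it is nonempty, its treatment effect is
$$
\tau(\theta)=\frac1{p(\theta)}\sum_jp_j\tau_jh_j(\theta).
$$

We seek intervals that cover $\tau(\theta)$ for all $\theta$ at once, so that the cutoff may be chosen from the data in any manner. The merging rule in Eq. (3) of [1], evaluated at the estimates themselves, has this form. Its cutoff is the largest estimate minus a tuned tolerance. That paper takes a vote over bootstrap copies of the rule. Here the bootstrap may be used to choose the cutoff.

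The benchmark length is $(nk)^{-1/2}$, the order attainable for a set of $k$ subgroups fixed in advance.

## 4 Proposed method: Duplication correction

### 4.1 Proposed estimation strategy

For positive integers $r$ and $g$, define block sizes and extrapolation weights
$$
\ell_q=(2q-1)^2g,\qquad c_q=\prod_{q'\ne q}\frac{\ell_{q'}}{\ell_{q'}-\ell_q},\qquad q=1,\dots,r. \tag{1}
$$

**Algorithm 1 (Duplication correction).** For each cell $(j,d)$ and each $q\le r$:

1. List the cell's Stage $T$ outcomes in order of enrollment.
2. Let $\Delta_{jdq}$ be the mean of the outcomes after position $2\ell_q$, minus the mean of the first $\ell_q$ outcomes.
3. In a copy of the data, overwrite the first $\ell_q$ outcomes with the next $\ell_q$.
4. Recompute $\hat\tau_j$ on that copy and call the result $\hat\tau_{jdq}$. Set $h_{jdq}(\theta)=\mathbb 1(\hat\tau_{jdq}\ge\theta)$.

The correction and the corrected estimator are
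$$
b_j(\theta)=\sum_{d=0}^1(2d-1)\sum_{q=1}^rc_q\Delta_{jdq}\{h_{jdq}(\theta)-h_j(\theta)\},\qquad
\tilde\tau(\theta)=\frac{\sum_jp_j\{x_jh_j(\theta)-b_j(\theta)\}}{p(\theta)}. \tag{2}
$$
A subgroup receives no correction unless some duplication changes its decision. The estimation error satisfies
$$
p(\theta)\{\tilde\tau(\theta)-\tau(\theta)\}=\sum_jp_j\xi_j(\theta),\qquad \xi_j(\theta):=(x_j-\tau_j)h_j(\theta)-b_j(\theta).
$$

### 4.2 Statistical inference

For outcomes in $[0,1]$ and $\alpha\in(0,1)$, put
$$
L=\log\frac N\alpha,\qquad r=26\lceil3L\rceil^2,\qquad g=\Big\lfloor\frac{n-1}{24(2r-1)^2L}\Big\rfloor. \tag{3}
$$
If all outcomes are multiples of $1/M$ for an integer $M$, one may instead take $r=\lceil2L+\log M\rceil$. Binary outcomes have $M=1$. All statements under (3) cover both choices. Define
$$
a=\sqrt{8L/n},\qquad u=7\sqrt{L/g},\qquad V(\theta)=\sum_jp_j^2\{ah_j(\theta)+|b_j(\theta)|\}^2.
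$$
The confidence interval is
$$
\mathcal C(\theta)=\Big[\tilde\tau(\theta)\pm\frac{4\sqrt{LV(\theta)}+9uL}{p(\theta)}\Big]. \tag{4}
$$

Earlier stages can also contribute to the estimate. Let $h_{tj}$, $b_{tj}$ and $\xi_{tj}$ be defined as above with Stage $t$ treated as the last stage. The all-stage estimator is
$$
\check\tau(\theta)=\tilde\tau(\theta)+\frac1{Tp(\theta)}\sum_{t<T}\sum_jp_j\{(x_{tj}-x_{Tj})h_{tj}(\theta)-b_{tj}(\theta)\}. \tag{5}
$$

## 5 Theoretical investigation

**Assumption 1 (Sampling).** Given $\mathcal F_t$, the outcomes of Stage $t$ are independent, and those in cell $(j,d)$ have distribution $P_{jd}$. Each cell has at least $n$ participants in each stage.

**Assumption 2 (Boundedness).** Every $P_{jd}$ is supported on $[0,1]$.

**Assumption 3 (Balance).** For some $\kappa\ge1$, every $p_j$ and every outcome variance is at least $1/\kappa$. Each cell has at most $\kappa n$ participants in total.

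Assumption 3 plays the role of the positivity and feasibility conditions in [1], and is not needed for coverage. None of the assumptions restricts ties or gaps among the effects.

We begin with the probabilistic result behind the method. For i.i.d. variables $Y_1,Y_2,\dots$, put
$$
S_\nu(\ell)=2\sum_{i=1}^{\ell}Y_i+\sum_{i=\ell+1}^{\nu-\ell}Y_i,\qquad
R_\nu(F)=\mathbb P\{S_\nu(0)\in F\}-\sum_{q=1}^rc_q\,\mathbb P\{S_\nu(\ell_q)\in F\}.
$$
Thus $S_\nu(0)$ is an ordinary sum of $\nu$ observations, while $S_\nu(\ell)$ leaves $\ell$ of them unused.

**Theorem 1 (Universal extrapolation).** *Suppose that $\nu\ge24\ell_r$.*

*(i) If $Y_1$ takes values in $\mathbb Z^b$ for some $b$, then $|R_\nu(F)|\le|F|^{1/2}3^{-r}$ for every finite set $F$.*

*(ii) Let $Y_1$ have any distribution on $\mathbb R$. If $s$ is an integer with $2^s\ge\nu$ and $r\ge26s^2$, then $|R_\nu(F)|\le\nu2^{-s}$ for every half-line $F$.*

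With $g=1$ and $r$ as large as permitted, part (ii) gives an error of $\exp(-c\nu^{1/4})$ for large $\nu$, where $c>0$ is an absolute constant. The normal approximation, by comparison, has error of order $\nu^{-1/2}$ even for Bernoulli variables.

**Theorem 2 (Removal of selection bias).** *Under Assumption 1, suppose that $n-1\ge24\ell_r$. Let $\varepsilon$ bound $|R_\nu(F)|$ over half-lines $F$ for both cells of subgroup $j$, where $\nu$ is the cell's Stage $T$ size minus one. Then, for every $\theta$,*
$$
\big|\mathbb E\{\xi_j(\theta)\mid\mathcal F_T\}\big|\le\varepsilon\sum_{d=0}^1\int|y-\mu_{jd}|\,dP_{jd}(y).
$$
*Under Assumption 2 and (3), with $g\ge1$, the bias is at most $1/N$.*

The general bound needs only first moments. By conditioning, it also holds when $\theta$ depends on the other subgroups, as it does when one selects the winner. An exactly unbiased estimator of the winner's mean does not exist even for two normal samples [18].

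**Theorem 3 (Finite-sample coverage).** *Under Assumptions 1 and 2 and (3), with $g\ge1$,*
$$
\mathbb P\big\{\tau(\theta)\in\mathcal C(\theta)\text{ for all }\theta\text{ with }k(\theta)\ge1\ \big|\ \mathcal F_T\big\}\ge1-\alpha.
$$

**Theorem 4 (Precision gained by merging).** *Under Assumptions 1–3 and (3), there is a constant $C$, depending only on $\kappa$, with the following property. If $n\ge Cr^2L$, then with probability at least $1-\alpha$, for all $\theta$ with $k(\theta)\ge1$,*
$$
\operatorname{length}\mathcal C(\theta)\le\frac{C\,rL^{3/2}}{\sqrt{n\,k(\theta)}}\sqrt{1+\frac L{k(\theta)}}.
$$

Theorems 3 and 4 answer the question of Section 1. For $k\ge L$, the length is $O(L^{7/2}/\sqrt{nk})$ for arbitrary bounded outcomes once $n\ge CL^5$. For binary outcomes it is $O(L^{5/2}/\sqrt{nk})$ once $n\ge CL^3$. Every subgroup may be borderline, and $m$ may be as large as $\exp(cn^{1/5})$.

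**Theorem 5 (Oracle equivalence).** *Assume the conditions of Theorem 3. Fix $\theta^-\le\theta^+$, let $\bar x_j=T^{-1}\sum_tx_{tj}$, and put*
$$
\mathcal T=\{j:\tau_j\ge\theta^++2a\},\qquad \mathcal B=\{j:\theta^--2a\le\tau_j<\theta^++2a\}.
$$
*Suppose that $\mathcal T$ is nonempty. With probability at least $1-2T\alpha$, for all $\theta\in[\theta^-,\theta^+]$,*
$$
\Big|p(\theta)\{\check\tau(\theta)-\tau(\theta)\}-\sum_{j\in\mathcal T}p_j(\bar x_j-\tau_j)\Big|\le27u\sqrt{L|\mathcal B|}. \tag{6}
$$
*In particular, let $N\to\infty$ with $\alpha=1/N$, with $T$ fixed, and with Assumption 3 holding for a fixed $\kappa$. If $\mathbb P(\theta^-\le\hat\theta\le\theta^+)\to1$ and $r^2L^3|\mathcal B|=o(|\mathcal T|)$, then*
$$
\check\tau(\hat\theta)-\tau(\hat\theta)=\frac{\sum_{j\in\mathcal T}p_j(\bar x_j-\tau_j)}{\sum_{j\in\mathcal T}p_j}+o_p\big((n|\mathcal T|)^{-1/2}\big).
$$

The leading term is the error of an oracle that is told $\mathcal T$ and averages the stages. Separation corresponds to $\mathcal B=\emptyset$. Theorem 5 allows $|\mathcal B|$ to be within a polylogarithmic factor of $|\mathcal T|$.

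## 6 Limits of inference after merging

Consider one stage with $n$ participants per cell, $p_j=1$ and a fixed cutoff. Call an interval *valid* if, for all outcome distributions on $[0,1]$ with variances at least $1/50$, the probability that the merged set is nonempty and its effect is missed is at most $0.1$.

**Theorem 6 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) Let $n\ge C$, $m\ge Cn$ and $\theta=n^{-1/2}$. Consider any valid interval computed from the cell means and the true outcome variances. For some such distributions, with probability at least $3/4$, it has length at least $c/n$ and $k(\theta)\ge cm$.*

*(ii) Let $m\ge e^{Cn}$ and $\theta=0$. Consider any valid interval. For some such distributions on $\{0,1\}$, with probability at least $3/4$, it has length at least $22^{-n-1}/2$.*

Part (i) applies to every procedure for the Gaussian sequence model with known variances. Its gain from merging stops at $k\asymp n$. When $k\asymp m=n^3$, for example, its worst-case length is at least of order $n^{-1}$, whereas (4) has length $n^{-2}$ up to logarithms. Part (ii) shows that the sample size condition in Theorem 4 is necessary, apart from the power of the logarithm.

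## 7 Discussion

The precision of a merged subgroup estimate can be certified without separation, normality or a holdout. We note three limitations.

First, the constants and logarithmic powers are conservative, and (3) requires very large samples. Our results establish a rate, and we report no numerical study. An investigator who can withhold patients from the selection has a simpler route to that rate. The correction is for sets selected from all the data.

Second, the last stage must have a sizeable allocation fixed before its outcomes are seen. We do not treat designs that update after every participant.

Third, the smallest attainable length as $k\to\infty$ with $n$ fixed remains open. Theorem 6(i) also does not cover procedures that use sample variances or higher sample moments.

# Technical Appendix

## A Lemmas

**Lemma 1.** *The weights in (1) satisfy $\sum_qc_q=1$ and $|c_q|\le4/\{\pi(2q-1)\}$. For every complex-valued $f\in C^r[0,\ell_r]$,*
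$$
\Big|f(0)-\sum_qc_qf(\ell_q)\Big|\le\frac{\ell_r^{\,r}}{r!}\sup_{[0,\ell_r]}|f^{(r)}|.
$$

**Lemma 2.** *Let $Y_1$ be bounded, $t\in\mathbb R$, $\nu\ge24$ and $2^s\ge\nu$, with $s$ an integer. There are a measurable map $y\mapsto\tilde y$ with finitely many real values and a set $F$ with $|F|\le2^{80s^2}$ such that, for every integer $0\le\ell\le\nu/4$,*
$$
\big|\mathbb P\{S_\nu(\ell)\ge t\}-\mathbb P\{\tilde S_\nu(\ell)\in F\}\big|\le4\cdot2^{-s}.
$$
*Here $\tilde S_\nu(\ell)$ is formed from the variables $\tilde Y_i$.*

The third lemma is a standard consequence of Feller's form of Cramér's theorem [19, Theorem 1].

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $Z$ have variance one and be a sum of independent centered variables, each bounded in absolute value by $\beta$. If $y\ge0$ and $\beta(1+y)^3\le c_0$, then*
$$
\tfrac12\le\frac{\mathbb P(Z\ge y)}{1-\Phi(y)}\le2.
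$$

## B Proof of Lemma 1

The $c_q$ are the Lagrange weights for evaluation at zero. This gives their sum. The remainder bound follows from the Hermite–Genocchi formula for divided differences.

Since $(2q'-1)^2-(2q-1)^2=4(q'-q)(q'+q-1)$,
$$
(2q-1)|c_q|=\frac{\{(2r-1)!!\}^2}{4^{r-1}(r-q)!\,(r+q-1)!}.
$$
The right side decreases in $q$. At $q=1$ it equals $\prod_{q'=2}^r(2q'-1)^2/\{(2q'-2)2q'\}$, which is at most $4/\pi$ by Wallis's product. ∎

## C Proof of Lemma 2

Put $\delta=2^{-s}$ and $\eta=16s/\nu$. Note that $s\ge5$. For $v\in\mathbb R^s$, let
$$
K(v)=\Big\{\sum_{i=1}^se_iv_i:e_i\in\{-1,0,1\}\Big\}.
$$
Call a scale $\gamma>0$ *structured* if, for some $v$,
$$
\mathbb P\{\operatorname{dist}(Y_1-Y_2,K(v))>\gamma\}\le\eta.
$$
All large scales are structured, and any scale larger than a structured scale is structured.

**Step 1.** We show that if $\gamma$ is not structured, then $S_\nu(\ell)$ falls in any closed interval of length $\gamma$ with probability at most $2\delta$.

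At least $\nu/2$ variables have coefficient one in $S_\nu(\ell)$. Generate each of them by drawing two independent copies and choosing one with a fair coin. Scan the differences between the two copies in order. Keep a difference if it is farther than $\gamma$ from every $\{-1,0,1\}$-combination of those already kept. Stop when $s$ have been kept.

Because $\gamma$ is not structured, each scanned difference is kept with conditional probability greater than $\eta$. A binomial variable with mean at least $\eta\nu/2=8s$ is below $s$ with probability at most $e^{-3s}$. So the scan keeps $s$ differences except with probability at most $\delta$.

On that event, the $2^s$ subset sums of the kept differences are more than $\gamma$ apart. Condition on everything except the coins of the kept indices. At most one outcome of those coins puts the sum in the interval, which proves the claim.

**Step 2.** There is a structured $\gamma$ such that
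$$
\mathbb P\{t-\gamma/2\le S_\nu(\ell)<t\}\le2\delta\qquad\text{for all }\ell\le\nu/4. \tag{7}
$$
To see this, let $\gamma_*$ be the infimum of the structured scales. If $\gamma_*>0$, take $\gamma=3\gamma_*/2$ and apply Step 1 to $\gamma/2$. If $\gamma_*=0$, every scale is structured, and the finitely many probabilities in (7) tend to zero with $\gamma$.

Fix this $\gamma$ and a corresponding $v$. By conditioning on $Y_2$, there is $y_0$ such that
$$
\mathbb P\{\operatorname{dist}(Y_1-y_0,K(v))>\gamma\}\le\eta.
$$
Call $y$ *regular* if $\operatorname{dist}(y-y_0,K(v))\le\gamma$, and *exceptional* otherwise.

**Step 3.** Write each regular value as $y_0+w+e$ with $w\in K(v)$ and $|e|\le\gamma$, using a fixed ordering of $K(v)$ to choose $w$. Round $e$ up to a multiple of $\gamma/(2\nu)$. This increases the sum by at most $\gamma/2$. By (7), it changes the indicator that the sum is at least $t$ with probability at most $2\delta$.

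Next let $Q=\nu2^s$, and define the quantiles $z_i=\inf\{y:\mathbb P(Y_1\le y)\ge i/Q\}$ for $1\le i\le Q$. Round each exceptional value up to the nearest quantile. Values above $z_Q$ have probability zero and may be sent to $z_Q$.

Carry out this second rounding one variable at a time. Given the other variables, the indicator changes only if $Y_i<x\le\tilde Y_i$ for a fixed number $x$. This confines $Y_i$ to one open interval between consecutive quantiles, or to $(-\infty,z_1)$. Such an interval has probability at most $1/Q$. The total probability of a change is therefore at most $\nu/Q=\delta$.

**Step 4.** The expected number of exceptional variables is at most $16s$. Their number exceeds $32s$ with probability at most $e^{-16s/3}\le\delta$.

Otherwise, their contribution to the rounded sum is a sum of $32s$ terms from $\{0,z_i,2z_i:i\le Q\}$. The regular contribution is an integer combination of $y_0$, the $v_i$ and $\gamma/(2\nu)$. Its coefficients lie in $[0,\nu]$, $[-\nu,\nu]$ and $[-2\nu^2,2\nu^2]$, respectively. Thus $\tilde S_\nu(\ell)$ belongs to a set that does not depend on $\ell$ and has size at most
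$$
(2Q+1)^{32s}(\nu+1)(2\nu+1)^s(4\nu^2+1)\le2^{65s^2+69s+4}\le2^{80s^2}.
$$
Let $F$ be the intersection of this set with $[t,\infty)$. The errors in Steps 3 and 4 sum to at most $4\delta$. ∎

## D Proof of Theorem 1

**Part (i).** Fix $\omega\in[-\pi,\pi]^b$. Put $U=e^{\mathrm i\langle\omega,Y_1\rangle}$, $z=\mathbb EU$, $z_2=\mathbb EU^2$ and $v=1-|z|^2$. The characteristic function of $S_\nu(\ell)$ is $z^{\nu-2\ell}z_2^\ell$. The key inequality is
$$
|z_2-z^2|=|\mathbb E(U-z)^2|\le\mathbb E|U-z|^2=v. \tag{8}
$$
So duplication has a small effect at every frequency that survives the convolution. We claim that
$$
\Big|z^\nu-\sum_qc_qz^{\nu-2\ell_q}z_2^{\ell_q}\Big|\le3^{-r}. \tag{9}
$$

Suppose first that $v\ge1/3$. Each characteristic function in (9) has modulus at most $(2/3)^{3\nu/8}\le e^{-\nu/8}$. By Lemma 1 and $\nu\ge24(2r-1)^2$, the left side is at most $(1+2r)e^{-3(2r-1)^2}\le3^{-r}$.

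Suppose next that $v<1/3$. By (8), $|z_2/z^2-1|\le v/(1-v)<1/2$. The principal logarithm $w=\log(z_2/z^2)$ therefore satisfies $|w|\le v/(1-2v)\le3v$. Apply Lemma 1 to $f(x)=z^\nu e^{wx}$. For $0\le x\le\nu/24$,
$$
|f^{(r)}(x)|\le(3v)^re^{-\nu v/2+\nu v/8}\le r!\,(8/\nu)^r,
$$
where the last step uses $y^re^{-y}\le r!$ with $y=3\nu v/8$. The left side of (9) is then at most $(8\ell_r/\nu)^r\le3^{-r}$.

By (9) and Parseval's identity, $\sum_{x\in\mathbb Z^b}R_\nu(\{x\})^2\le9^{-r}$. The Cauchy–Schwarz inequality gives (i).

**Part (ii).** Suppose that $Y_1$ is bounded, and apply Lemma 2. The values of $\tilde Y_1$ generate a finitely generated subgroup of $\mathbb R$, which embeds in some $\mathbb Z^b$. Hence part (i) applies to $\tilde Y_1$, and
$$
|R_\nu([t,\infty))|\le2^{40s^2}3^{-26s^2}+4\cdot2^{-s}(1+2r)\le(5+8r)2^{-s}\le\nu2^{-s}.
$$
An unbounded distribution is a limit of bounded ones in total variation, so the bound extends to it. Replacing $Y_1$ by $-Y_1$ handles $(-\infty,t]$. Open half-lines follow by taking complements, since $\sum_qc_q=1$. ∎

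## E Proof of Theorem 2

Fix an arm $d$. Condition on $\mathcal F_T$ and on the other arm's outcomes. Write the Stage $T$ outcomes of cell $(j,d)$ as $Y_1,\dots,Y_{\nu+1}$, with sample mean $\bar Y$ and expectation $\mu$. Then $h_j=H(\sum_iY_i)$, where $H$ is the indicator of a half-line.

By exchangeability, $\mathbb E(\Delta_{jdq}h_j)=0$, and
$$
\mathbb E\{(\bar Y-\mu)h_j\}=\mathbb E\{(Y-\mu)H(Y+S_\nu(0))\}.
$$
Here $Y\sim P_{jd}$ is independent of the sum.

The first $\ell_q$ outcomes are independent of $h_{jdq}$. The outcomes after position $2\ell_q$ enter $h_{jdq}$ symmetrically, each with coefficient one. Therefore
$$
\mathbb E(\Delta_{jdq}h_{jdq})=\mathbb E\{(Y-\mu)H(Y+S_\nu(\ell_q))\}.
$$
Conditioning on $Y$ only shifts the half-line, so
$$
\Big|\mathbb E\Big\{(\bar Y-\mu)h_j-\sum_qc_q\Delta_{jdq}(h_{jdq}-h_j)\Big\}\Big|\le\varepsilon\,\mathbb E|Y-\mu|.
$$
The variable $\xi_j$ is the expression in braces for $d=1$ minus the same expression for $d=0$. This proves the first claim.

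Under Assumption 2, each mean absolute deviation is at most $1/2$. Theorem 1(ii) with $s=\lceil3L\rceil$ permits $\varepsilon=1/N$, since $2^s\ge N^2$. For multiples of $1/M$, the sums take at most $NM$ values. Theorem 1(i) then gives $(NM)^{1/2}3^{-r}\le1/N$. ∎

## F Proof of Theorem 3

All probabilities are conditional on $\mathcal F_T$. We use $N\ge2mn$, $L\ge1$ and $n\ge24(2r-1)^2$.

**Step 1.** Let $G_j$ be the event that, for both arms and all $q$:

- the Stage $T$ cell mean is within $a/2$ of $\mu_{jd}$;
- $|\Delta_{jdq}|\le2\sqrt{L/\ell_q}$;
- the means of the first two blocks of size $\ell_q$ differ by at most $2\sqrt{L/\ell_q}$.

By Hoeffding's inequality, each condition fails with probability at most $2e^{-4L}$. Thus $\mathbb P(G_j^c)\le ne^{-4L}$. On $G_j$, Lemma 1 gives
$$
|b_j(\theta)|\le\frac{16}\pi\sqrt{\frac Lg}\sum_q(2q-1)^{-2}\le2\pi\sqrt{\frac Lg}.
$$
Also $a\le\sqrt{L/(3g)}$. Hence, on $G_j$ and for all $\theta$,
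$$
|\xi_j(\theta)|\le ah_j(\theta)+|b_j(\theta)|\le u. \tag{10}
$$

Put $\xi_j'=\xi_j\mathbb 1(G_j)$. We always have $|\xi_j|\le2+4r\le n$. Theorem 2 therefore gives, for each fixed $\theta$,
$$
|\mathbb E\xi_j'(\theta)|\le1/N+n^2e^{-4L}\le2/N.
$$

**Step 2.** Call the numbers $\hat\tau_j$ and $\hat\tau_{jdq}$ the *knots* of subgroup $j$. There are $m(2r+1)\le N/2$ knots. At any $\theta$, all indicators equal their values at the smallest knot that is at least $\theta$. If there is no such knot, they all vanish. It therefore suffices to consider knots.

Let $\theta$ be a knot of subgroup $j_0$, and condition on that subgroup's data. Then $\theta$ is fixed and the other subgroups remain independent. For $z\in\{1,\dots,m\}$ and a fixed sign, put $y_j=\pm p_j\xi_j'(\theta)/(2uz)$. We have $|y_j|\le1/2$, and $e^{y-y^2}\le1+y$ on this range. Consequently,
$$
\mathbb E\exp\Big\{\sum_{j\ne j_0}(y_j-y_j^2)\Big\}\le\exp\Big(\frac m{uN}\Big)\le e.
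$$
By Markov's inequality, $\sum_{j\ne j_0}(y_j-y_j^2)\le4L$ except with probability $e^{-3L}$.

**Step 3.** Take a union bound over knots, signs, $z$ and the events $G_j^c$. The failure probability is at most $N^2e^{-3L}+mne^{-4L}\le\alpha$. Off that event, (10) gives, for all $\theta$ and $z$,
$$
\Big|\sum_jp_j\xi_j(\theta)\Big|\le u+\frac{V(\theta)}{2uz}+8uzL.
$$
Choose $z=\max\{1,\lceil\sqrt{V(\theta)/L}/(4u)\rceil\}$. This is at most $m$, because $V(\theta)\le mu^2$. We obtain
$$
\Big|\sum_jp_j\xi_j(\theta)\Big|\le4\sqrt{LV(\theta)}+9uL, \tag{11}
$$
which proves the theorem. ∎

## G Proof of Theorem 4

Condition on $\mathcal F_T$. Constants $C$ depend only on $\kappa$.

**Step 1.** We show that, for all $j,d,q$ and fixed $\theta$,
$$
\mathbb Eh_{jdq}(\theta)\le C\,\mathbb Eh_j(\theta)+C/N. \tag{12}
$$
The variables $\hat\tau_j$ and $\hat\tau_{jdq}$ have the same mean. Their variances $v$ and $v'$ satisfy
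$$
\frac1{\kappa^3n}\le v\le v'\le\Big(1+\frac{2\ell_q}n\Big)v\le\Big(1+\frac1L\Big)v.
$$
After centering, both are sums of independent terms bounded by $2/n$. Since $r\ge L$, we have $n\ge CL^3$. Lemma 3 therefore applies to both standardized sums on $[0,2\sqrt L]$.

Put $y=(\theta-\mathbb E\hat\tau_j)/\sqrt v$. If $y<0$, then $\mathbb Eh_j\ge1/4$ and (12) holds.

If $0\le y\le2\sqrt L$, put $y'=y\sqrt{v/v'}$, so that $0\le y-y'\le y/(2L)$. The normal hazard rate is at most $y+1$ on $[0,y]$. Hence
$$
\frac{1-\Phi(y')}{1-\Phi(y)}\le e^{y(y+1)/(2L)}\le e^3,
$$
and Lemma 3 gives $\mathbb Eh_{jdq}\le4e^3\,\mathbb Eh_j$.

If $y>2\sqrt L$, monotonicity gives $\mathbb Eh_{jdq}\le2e^3\{1-\Phi(2\sqrt L)\}\le C/N$. This proves (12).

**Step 2.** Define
$$
\bar h_j(\theta)=\sum_{d,q}\frac{4\,h_{jdq}(\theta)}{\pi^2(2q-1)^2}\in[0,1].
$$
On $G_j$, Lemma 1 gives $|b_j|\le u(h_j+\bar h_j)$. Together with (10), this yields, on $\bigcap_jG_j$,
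$$
V(\theta)\le u^2\sum_j\{2h_j(\theta)+\bar h_j(\theta)\}. \tag{13}
$$

Let $\theta$ be a knot of subgroup $j_0$, and condition on that subgroup. Put $\lambda=\sum_{j\ne j_0}\mathbb Eh_j$. We have $\mathbb Ee^{\bar h_j}\le e^{2\mathbb E\bar h_j}$ and $\mathbb Ee^{-h_j}\le e^{-\mathbb Eh_j/2}$. By (12) and Markov's inequality, except with probability $2e^{-2L}$,
$$
\sum_{j\ne j_0}\bar h_j\le C(\lambda+L),\qquad \lambda\le2k(\theta)+4L.
$$
A union bound over the knots and the events $G_j^c$ has total probability at most $\alpha$. Off that event, (13) gives $V(\theta)\le Cu^2\{k(\theta)+L\}$ for all $\theta$.

Finally, $u\le CrL/\sqrt n$ and $p(\theta)\ge k(\theta)/\kappa$. Substitution in (4) completes the proof. ∎

## H Proof of Theorem 5

From (5),
$$
p(\theta)\{\check\tau(\theta)-\tau(\theta)\}=\sum_jp_j\Big[\xi_{Tj}+\frac1T\sum_{t<T}\{\xi_{tj}-(x_{Tj}-\tau_j)h_{tj}\}\Big]. \tag{14}
$$
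Apply the argument of Appendix F at each stage, keeping the events $G_j$ for all subgroups but restricting the sums to $\mathcal B$. The total failure probability is at most $T\alpha$.

On the resulting event, $|\hat\tau_{tj}-\tau_j|\le a$, because a pooled cell mean is a convex combination of stage means. Duplication moves $\hat\tau_{tj}$ by at most $2\sqrt{L\ell_q}/n\le a$. So for $\theta\in[\theta^-,\theta^+]$, all indicators equal one on $\mathcal T$ and zero outside $\mathcal T\cup\mathcal B$. The bracket in (14) equals $\bar x_j-\tau_j$ in the first case and zero in the second.

For the remaining subgroups, (10) and (11) give
$$
\Big|\sum_{j\in\mathcal B}p_j\xi_{tj}\Big|\le\min\big\{u|\mathcal B|,\ 4u\sqrt{L|\mathcal B|}+9uL\big\}\le13u\sqrt{L|\mathcal B|}.
$$
Given $\mathcal F_T$ and $t<T$, the set $\{j\in\mathcal B:h_{tj}(\theta)=1\}$ takes at most $m$ nonempty values as $\theta$ varies. By Hoeffding's inequality,
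$$
\Big|\sum_{j\in\mathcal B}p_j(x_{Tj}-\tau_j)h_{tj}(\theta)\Big|\le a\sqrt{|\mathcal B|}
$$
for all $t<T$ and $\theta$, except with probability $2Tme^{-8L}\le T\alpha$. Adding these bounds proves (6).

Under the asymptotic conditions, the right side of (6) is $o(\sqrt{|\mathcal T|/n})$, and $p(\hat\theta)/\sum_{\mathcal T}p_j\to1$ in probability. The stage errors are martingale differences, so $\sum_{\mathcal T}p_j(\bar x_j-\tau_j)=O_p(\sqrt{|\mathcal T|/n})$. Dividing by $p(\hat\theta)$ proves the last claim. ∎

## I Proof of Theorem 6

In each part we construct two random choices of the outcome distributions. We couple them so that the interval's inputs and the merged set coincide. A valid interval then misses at least one of the two targets with probability at most $0.2$. It remains to show that the targets are far apart with high probability. A probability bound under a random choice of distributions also holds for at least one fixed choice.

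**Part (i).** Let $\epsilon$ equal $1/5$ with probability $1/3$ and $-1/10$ otherwise. It has mean zero, variance $1/50$ and third moment $\rho>0$. Let $A$, $B$ and $U$ be independent averages of $n$ copies of $\epsilon$, of $-\epsilon$ and of a uniform variable on $[-1/2,1/2]$, respectively. Draw these independently for each subgroup.

Control outcomes are uniform on $[0,1]$, with sample mean $1/2+U$. The two scenarios differ in the treated arm:

- In the first, the population mean is $1/2+A$, and the noise has the law of $-\epsilon$ and sample mean $B$.
- In the second, the population mean is $1/2+B$, and the noise has the law of $\epsilon$ and sample mean $A$.

All outcomes lie in $[0,1]$. The cell means and true variances agree in the two scenarios, and $\hat\tau=X:=A+B-U$. The two targets differ by
$$
\frac1{k(\theta)}\sum_j(A_j-B_j)\mathbb 1(X_j\ge\theta). \tag{15}
$$

The function $G(t)=\mathbb E\{(A-B)\mathbb 1(X\ge t)\}$ is continuous and compactly supported. Its Fourier transform is $\mathbb E\{(A-B)e^{\mathrm i\omega X}\}/(\mathrm i\omega)$. Let $\varphi$ be the characteristic function of $\epsilon$, and let $\psi(s)=\sin(s/2)/(s/2)$. With $s=\omega/n$,
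$$
\mathbb E\{(A-B)e^{\mathrm i\omega X}\}=2\operatorname{Im}\{\varphi'(s)\overline{\varphi(s)}\}\,|\varphi(s)|^{2n-2}\psi(s)^n.
$$
The imaginary part equals $\mathbb E[\epsilon\cos\{s(\epsilon-\epsilon')\}]$, where $\epsilon'$ is an independent copy of $\epsilon$. It is $-\rho s^2/2+O(s^4)$ near zero and is bounded in absolute value by $s^2$ everywhere.

Substitute $\omega=y\sqrt n$. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives $|\psi(y/\sqrt n)|^n\le(1+y^2/48)^{-2}$ for $n\ge4$. Fourier inversion and dominated convergence now give
$$
nG(n^{-1/2})\longrightarrow\frac\rho{2\pi}\int\mathrm iy\,e^{-\mathrm iy-vy^2/2}\,dy=-\rho f_v'(1)>0,
$$
where $v=1/25+1/12$ and $f_v$ is the $N(0,v)$ density.

For large $n$, the sum in (15) thus has mean at least $2cm/n$ and variance at most $m/(25n)$. Also $\mathbb P(X\ge n^{-1/2})$ has a positive limit. For $m\ge Cn$ and $c$ small enough, Chebyshev's inequality shows that, with probability at least $0.95$, the sum is at least $cm/n$ and $cm\le k(\theta)\le m$. The targets then differ by at least $c/n$, which proves (i).

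**Part (ii).** We use the non-identifiability of binomial mixtures, noted by Robbins [20]. Control outcomes are Bernoulli$(1/2)$. The treated success probability is drawn from the points
$$
z_i=\frac14+\frac i{2(n+1)},\qquad i=0,\dots,n+1,
$$
with weights $2^{-n}\binom{n+1}i$. The first scenario uses even $i$ and the second uses odd $i$.

The two priors agree on polynomials of degree at most $n$. The complete data therefore have the same distribution, and can be coupled to coincide, independently across subgroups. By the formula for finite differences, the $(n+1)$st moments differ in absolute value by
$$
\frac{2^{-n}(n+1)!}{\{2(n+1)\}^{n+1}}\ge(4e)^{-n-1}.
$$

Let $\pi(z)$ be the probability that $\hat\tau_j\ge0$ when the treated success probability is $z$. It is a polynomial of degree at most $n$. Its coefficient of $z^n$ is the $n$th forward difference at zero of the Binomial$(n,1/2)$ distribution function. Up to sign, this is
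$$
2^{-n}\sum_{i=0}^{n-1}(-1)^i\binom{n-1}i\binom n{i+1}=2^{-n}\,[y^{n-1}]\,(1-y^2)^{n-1}(1+y).
$$
Its absolute value is $2^{-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}\ge2^{-n}$.

Hence the expectations of $z\pi(z)$ under the two priors differ by at least $(8e)^{-n-1}\ge22^{-n-1}$. The difference between the two selected totals $\sum_j\tau_jh_j(0)$ is a sum of $m$ independent terms, each bounded by one and having this difference as its mean. For $m\ge e^{Cn}$, Chebyshev's inequality shows that its absolute value is at least $m\,22^{-n-1}/2$ with probability at least $0.95$. Dividing by $k(0)\le m$ proves (ii). ∎
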